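# The Greedy Ratio for Monotone Submodular Objectives on $p$-Systems Is Optimal for $p\ge(1+\sqrt5)/2$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the best ratio with which a monotone submodular objective can be maximized over a $p$-system, using polynomially many value and feasibility queries, for every real $p\ge(1+\sqrt5)/2$ and hence for every integer $p\ge2$. It is $1/(p+1)$, the ratio established for the greedy algorithm in 1978. Previously, only ratios above $1-e^{-1/p}$ had been excluded. In the same model and range of $p$, we show that the best ratio for objectives of curvature at most $c$ is exactly $(1-c)/p+c/(p+1)$. A rescaled greedy algorithm attains this ratio on every hereditary language on which the greedy algorithm approximates non-negative linear objectives within a factor of $p$, and we characterize these languages. Finally, we show that some restriction on $p$ is necessary: as $p$ tends to 1, the ratio attainable on these languages tends to the matroid value, $1-c/e$.

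## 1 Introduction

Whether any efficient algorithm can improve on the greedy algorithm for submodular objectives on $p$-systems has remained unsettled. Rado [16] and Edmonds [5] identified matroids as the hereditary set systems on which the greedy algorithm optimizes every linear objective. Helman, Moret, and Shapiro [10] removed the assumption of heredity, arriving at matroid embeddings. They then asked how restrictions on the objective can be traded against restrictions on the structure; their own results concern exact optimization only. Jenkyns [11] and Korte and Hausmann [12] characterized the hereditary set systems on which the greedy algorithm approximates linear objectives within a factor of $p$. These are the $p$-systems. On them, the analysis of Fisher, Nemhauser, and Wolsey [9] gives the greedy algorithm a ratio of $1/(p+1)$ for monotone submodular objectives (see [3] for a full proof).

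This ratio has been beaten on the best-known special classes. On matroids, Călinescu, Chekuri, Pál, and Vondrák [3] attained $1-1/e$, which is optimal [14]. On intersections of $p\ge 2$ matroids, Lee, Sviridenko, and Vondrák [13] came arbitrarily close to $1/p$, and Feldman and Ward [7] reached $1/(0.819p+O(\sqrt p))$. These algorithms, however, use exchange properties that $p$-systems lack. In the other direction, Badanidiyuru and Vondrák [1] excluded ratios above $1/p$ on $p$-systems, and Feldman, Harshaw, and Karbasi [6] excluded ratios above $1-e^{-1/p}$ for integer $p$. The best factor was thus known to lie between about $p+\frac12$ and $p+1$. (Further bounds are known for algorithms restricted to one pass over the input [18].)

We close this gap for every integer $p\ge2$. Measuring the structure by $p$ and the objective by its curvature $c$, we obtain an exact trade-off of the kind asked for in [10]. Our results, all for monotone submodular objectives, are:

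1. a characterization of the hereditary languages on which the greedy algorithm approximates non-negative linear objectives within a factor of $p$, together with a greedy algorithm of ratio $(1-c)/p+c/(p+1)$ on these languages;
2. our main result, a proof that, for $p\ge(1+\sqrt5)/2$, no randomized algorithm making polynomially many value and feasibility queries has a better ratio, even on $p$-systems; and
3. for each fixed small $\varepsilon=p-1>0$, a deterministic algorithm on the same languages, with $O(n^2)$ queries and ratio $1-c/e-O((\varepsilon\log(1/\varepsilon))^{1/3})$.

The third result shows that, for $c>0$, the second cannot be extended to all $p>1$. We do not determine the exact ratio for $1<p<(1+\sqrt5)/2$.

Section 2 fixes the terminology. Sections 3, 4, and 5 prove the three results in turn; Section 4 does not depend on the other two, except in its final corollary. Section 6 lists the questions that remain.

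## 2 Preliminaries

Our terminology for languages follows [10].

Let $S$ be a set of $n$ elements. A *hereditary language* $(S,\mathcal L)$ is a non-empty, prefix-closed collection of words over $S$ without repeated letters. Its members are the *feasible words*. We write $s(\alpha)$ for the set of letters of $\alpha$ and let $ext(\alpha)=\{x\mid\alpha x\in\mathcal L\}$. A feasible word is *basic* if $ext(\alpha)=\emptyset$. A set is *independent* if it is contained in $s(\alpha)$ for some feasible $\alpha$. The *rank* $r(A)$ is the largest size of an independent subset of $A$.

An accessible set system is treated as the language of words all of whose prefixes form feasible sets. In particular, a non-empty collection $\mathcal C$ closed under subsets, that is, a *hereditary set system*, gives a language whose independent sets are the members of $\mathcal C$. For real $p\ge1$, such a system is a *$p$-system* if it obeys:

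*(quotient axiom)* If $I$ is a maximal independent subset of $A\subseteq S$, then $r(A)\le p|I|$.

For a weight assignment $w\ge0$, let $w(A)=\sum_{x\in A}w(x)$ and
$$\hat r(w)=\int_0^\infty r(\{x\mid w(x)>t\})\,dt .$$
Every independent set $I$ has $w(I)\le\hat r(w)$.

Write $f(A\mid B)=f(A\cup B)-f(B)$. An objective $f$ with $f(\emptyset)=0$ is *monotone submodular* if $f(x\mid B)$ is non-negative and does not increase as $B$ grows. It has *curvature at most $c$*, where $0\le c\le 1$, if $f(x\mid S-\{x\})\ge(1-c)f(\{x\})$ for all $x$ [4]. Thus $c=0$ gives the linear objectives and $c=1$ is no restriction. As in Sviridenko, Vondrák, and Ward [17], the *standard splitting* of $f$ is $f=w+g$, where $w$ is linear with $w(x)=f(x\mid S-\{x\})$. The function $g$ is monotone submodular, and
$$w(A)\ge(1-c)f(A)\quad\text{for all }A\subseteq S. \tag{1}$$

The *best-in greedy algorithm* starts from the empty word and repeatedly appends a letter of $ext(\alpha)$ that maximizes the objective, until the word is basic.

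A general algorithm may ask for the value of any set and for the feasibility of any word. It may be randomized, and only its queries are counted. Let OPT be the largest value of an independent set. The algorithm has *ratio* $\rho$ if, on every instance, it returns a feasible word of expected value at least $\rho\cdot\mathrm{OPT}$.

## 3 Approximately Greedy Structures

Let $\alpha=x_1\ldots x_k$ be a basic word and let $E_j=ext(x_1\ldots x_{j-1})$. A set $A$ is *compatible* with $\alpha$ if $x_j\in A$ whenever $E_j\cap A\ne\emptyset$. In other words, $\alpha$ never passes over an available element of $A$ in favor of an element outside $A$. The quotient axiom has the following counterpart for languages.

*(rank axiom)* If $\alpha$ is basic and $A$ is compatible with $\alpha$, then $r(A)\le p\,|s(\alpha)\cap A|$.

**Definition 1.** A *$p$-structure* is a hereditary language that obeys the rank axiom. □

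**Theorem 1.** For a hereditary language and a real $p\ge1$, the following are equivalent:

1. For every positive weight assignment, some greedy basic word has weight at least $\mathrm{OPT}/p$.
2. The language is a $p$-structure.
3. Whenever $x_1\ldots x_k$ is basic, $w_1\ge\cdots\ge w_k\ge w\ge0$ are weight assignments, and each $x_j$ maximizes $w_j$ over $E_j$, we have $\sum_jw_j(x_j)\ge\hat r(w)/p$. □

**Proof:** $(1)\Rightarrow(2)$ Let $A$ be compatible with $\alpha$. Choose a positive assignment $u$ that decreases strictly along $\alpha$ and is smaller still on all other elements. For $\eta>0$, the word $\alpha$ is the only greedy basic word under $\mathbf 1_A+\eta u$. The optimum is at least $r(A)$, so letting $\eta\to0$ gives the rank axiom.

$(2)\Rightarrow(3)$ Let $m_j=w_j(x_j)$. For $t\ge0$, let $A_t$ be obtained from $S$ by deleting every $E_j$ with $m_j\le t$. If $x_j\in E_i$, then $i\le j$, and so $m_i\ge w_i(x_j)\ge m_j$. Hence $x_j\in A_t$ exactly when $m_j>t$, and it follows that $A_t$ is compatible with the word.

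Every $x\in E_j$ has $w(x)\le m_j$, so $A_t$ contains $\{x\mid w(x)>t\}$. The rank axiom now gives
$$r(\{x\mid w(x)>t\})\le p\,|\{j\mid m_j>t\}|,$$
and we integrate over $t$.

$(3)\Rightarrow(1)$ Take every $w_j$ equal to $w$.

*Q.E.D.*

The $1$-structures are therefore the matroid embeddings [10, Theorem 4], and a hereditary set system is a $p$-structure exactly when it is a $p$-system [11, 12]. The independent sets of a matroid embedding form a matroid, but the analogous statement fails for $p>1$.

**Example 1.** Take disjoint sets $U_0$ and $U_1$ of size $k$ and $V$ of size $m\ge2$. A basic word begins with $k$ letters from $U_0\cup U_1$. It continues with $m$ letters from $V$ if the first $k$ all came from $U_0$, and with $m-1$ letters from $V$ otherwise. The greedy algorithm loses at most the lightest element of $V$, so this is a $p$-structure for $p=m/(m-1)$. Yet $V$ is a maximal independent subset of $V\cup U_1$, whose rank, $k+m-1$, can be arbitrarily large. □

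We now give the algorithmic half of the trade-off. The device of rescaling the submodular part against the linear part is due to Sviridenko, Vondrák, and Ward [17]. Nikolakaki, Ene, and Terzi [15] used it within the greedy algorithm on matroids.

**Theorem 2.** Let $f=w+g$ be the standard splitting of a monotone submodular objective of curvature at most $c$. On a $p$-structure, the best-in greedy algorithm run with the objective $w+\frac p{p+1}g$ returns a word whose $f$-value is at least
$$\Big(\frac{1-c}p+\frac c{p+1}\Big)\mathrm{OPT}. \qquad\square$$

**Proof:** Let $X$ be the set of letters chosen and let $O$ be an optimal independent set. The marginal values that guide the algorithm never increase, so part 3 of Theorem 1 applies, with the final marginal values as the lower assignment. It gives
$$w(X)+\tfrac p{p+1}g(X)\ \ge\ \tfrac1p\sum_{x\in O}\Big(w(x)+\tfrac p{p+1}g(x\mid X)\Big)\ \ge\ \frac{w(O)}p+\frac{g(O)-g(X)}{p+1}.$$
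Thus $f(X)\ge w(O)/p+g(O)/(p+1)$, and (1) completes the proof.

*Q.E.D.*

For $0<c<1$ this exceeds the ratio $1/(p+c)$ that Conforti and Cornuéjols [4] proved for the unscaled algorithm on intersections of $p$ matroids.

## 4 A Matching Bound for All Algorithms

**Theorem 3.** Fix $p>1$ and $c\in[0,1]$, and let $\sigma=\max\{1/(p+1),\,1/p^2\}$. The following holds for infinitely many $n$. For every randomized algorithm that makes at most $2^{n^{1/25}}$ value and feasibility queries, there are a $p$-system on $n$ elements and a monotone submodular objective of curvature at most $c$ on which the expected value returned is at most
$$\Big(\frac{1-c}p+c\sigma+O(1/\log n)\Big)\mathrm{OPT}.\qquad\square$$

Implied constants in this section depend only on $p$.

We first describe the idea informally. As in [1, 6, 14], a good solution is planted at random, so that queries see only a symmetric instance. The ground set is divided into classes. A class from which the algorithm takes $t$ times as many elements as the planted solution yields a fraction of about $1-e^{-t}$ of its value.

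Under a cardinality constraint the algorithm can arrange $t=1/p$ in every class, and so obtain $1-e^{-1/p}$. Our constraints forbid such an even choice. At best, $t$ is exponentially distributed over the classes with mean $1/p$, and the average of $1-e^{-t}$ is then $1/(p+1)$.

The difficulty is to remain a $p$-system. For this we use classes of many scales, coupled so that no constraint can be saturated by a set much smaller than the rank of the scales involved.

### 4.1 The Visible System

Let $\gamma=\max\{p,1/(p-1)\}$, so that $\sigma=\gamma/(p(\gamma+1))$. Let $L$ be a sufficiently large integer, and set
$$q=1-\frac1L,\qquad z=1-\frac\gamma L,\qquad D=\lceil L\ln L\rceil,\qquad\theta=\lfloor\sqrt L\rfloor .$$
For all integers $a$ and all integers $t\ge0$, define
$$\lambda_a=L^2q^{-a},\qquad M_a=\frac{L^2\lambda_a}p,\qquad\kappa(t)=\frac Lp(1-z^t).$$
Summing geometric series gives
$$M_h=\frac Lp\sum_{a=-\infty}^{h}\lambda_a,\qquad\sum_{t\ge1}q^{t-1}\kappa(t)=\sigma_LL^2,\quad\text{where }\ \sigma_L=\frac{\gamma}{p(\gamma+1-\gamma/L)}. \tag{2}$$
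Note that $\sigma(1+\frac1{2L})\le\sigma_L\le\sigma+O(1/L)$.

Let $R=pM_D$ and $m=\lceil2LR\rceil$. The ground set $S$ is a disjoint union of *classes* of size $m$. For $1\le a\le D$ there are
$$k_a=\lfloor\lambda_a\rfloor-2D\theta$$
classes of *scale* $a$. Let $S_h$ be the union of the classes of scale at most $h$, with $S_0=\emptyset$. Since $\lambda_D=O(L^3)$, we have $R=O(L^5)$ and $n=O(L^{10})$.

**Definition 2.** A *staircase* is a sequence of integers $\delta_1\ge\cdots\ge\delta_D$. Its *heights* are $t_a=\max\{\delta_a-a,0\}$. Its *reach* is the largest $a$ with $t_a>0$, or 0 if there is none. The *load* of a set $I$ and the *capacity* of the staircase are
$$N_\delta(I)=\sum_{a=1}^D\ \sum_{K\text{ of scale }a}\min\{|I\cap K|,t_a\},\qquad C_\delta=M_0+\sum_{a=1}^D\lambda_a\kappa(t_a).$$
The *visible system* $\mathcal V$ consists of the sets $I$ with $N_\delta(I)\le C_\delta$ for every staircase $\delta$. □

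Loads are monotone in $I$, so $\mathcal V$ is hereditary.

**Lemma 1.** Let $1\le h\le D$.

1. Every $I\in\mathcal V$ has $|I\cap S_h|\le M_h$.
2. Every staircase of reach $h$ has $C_\delta\ge M_h/p+1$. □

**Proof:** For the first part, take $\delta_a=m+D$ for $a\le h$ and $\delta_a=0$ for $a>h$. The load is $|I\cap S_h|$. Since $\kappa<L/p$, the capacity is at most $M_h$ by (2).

For the second part, note that $t_a\ge h+1-a$ for $1\le a\le h$. The function $\kappa$ is increasing and less than $L/p$, so (2) gives
$$C_\delta\ \ge\sum_{a=-\infty}^h\lambda_a\kappa(h+1-a)=\sigma_LL^2\lambda_h\ \ge\ \frac{M_h}p\Big(1+\frac1{2L}\Big).$$
The last step uses $\sigma\ge1/p^2$. The claim follows because $M_h\ge L^4/p$.

*Q.E.D.*

### 4.2 The Planted System

Let $O$ be a set with exactly $L$ elements in each class. By (2),
$$|O\cap S_h|\le p(M_h-M_0). \tag{3}$$

**Definition 3.** The *planted system* $\mathcal C_O$ consists of the sets $I$ that satisfy both of the following:

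(P1) Every subset of $I$ with at most $\theta$ elements of $O$ belongs to $\mathcal V$.

(P2) For each $1\le h\le D$, either $|I\cap S_h|\le M_h$ or $I\cap S_h\subseteq O$. □

Both conditions pass to subsets. Every capacity is at least $M_0\ge\theta$, so $O\in\mathcal C_O$.

**Lemma 2.** $(S,\mathcal C_O)$ is a $p$-system. □

**Proof:** Let $I$ be a maximal independent subset of some set $A$, and let $J\subseteq A$ be independent. We must show that $|J|\le p|I|$, and we may assume that $J\not\subseteq I$. Let $G=I-O$. By (P1), $G\in\mathcal V$.

For each $x\in J-I$, the set $I\cup\{x\}$ violates (P1) or (P2). Fix one *witness* for $x$, of one of the following two kinds.

- A *staircase witness* is a staircase $\delta$, together with a set $I'\subseteq I\cup\{x\}$, such that $|I'\cap O|\le\theta$ and $N_\delta(I')>C_\delta$. We may take $I'\supseteq G$. Since $I'-\{x\}\in\mathcal V$, the element $x$ increases the load. Hence its class $K$, of scale $a$, satisfies
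$$|G\cap K|<t_a. \tag{4}$$
- An *index witness* is an index $h$ with $x\in S_h$ and $|I\cap S_h|+1>M_h$. Its reach is defined to be $h$.

In both cases the scale of $x$ is at most the reach of its witness. Let $h$ be the largest reach of a chosen witness. Then $J-S_h\subseteq I$, so it suffices to prove
$$|J\cap S_h|\le p\,|I\cap S_h|. \tag{5}$$
Condition (P2) for $J$ leaves two cases.

*Case 1: $|J\cap S_h|\le M_h$.* Consider a witness of reach $h$. If it is an index witness, then $|I\cap S_h|+1>|J\cap S_h|$, which gives (5). If it is a staircase witness, then Lemma 1 gives
$$|I\cap S_h|+1\ge N_\delta(I')>C_\delta\ge M_h/p+1,$$
and (5) follows again.

*Case 2: $J\cap S_h\subseteq O$.* Let $b\le h$ be the largest reach of a chosen index witness, or 0 if there is none. If $b>0$, then (3) gives
$$|J\cap S_b|\le p(M_b-1)\le p\,|I\cap S_b|.$$
It remains to treat $T=S_h-S_b$. We shall prove
$$|(J-I)\cap T|\le p\,|G\cap T|. \tag{6}$$
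The set $J\cap I\cap T$ lies in $O$ and is therefore disjoint from $G$. Thus (6) implies $|J\cap T|\le p|I\cap T|$, and with it (5).

Assume that $(J-I)\cap T$ is not empty. Define the *slack* of a staircase by
$$\Delta(\delta)=C_\delta-N_\delta(G).$$
Slacks are non-negative because $G\in\mathcal V$. The coordinatewise maximum and minimum of two staircases are staircases. Since $\Delta$ is a constant plus a sum of functions of single coordinates,
$$\Delta(\delta\vee\delta')=\Delta(\delta)+\Delta(\delta')-\Delta(\delta\wedge\delta')\le\Delta(\delta)+\Delta(\delta').$$

Each $x\in(J-I)\cap T$ has a staircase witness. Since $x\in O$, the set $I'-G$ of that witness has at most $\theta$ elements, so the witness has slack less than $\theta$. For each scale $a$ that occurs in $(J-I)\cap T$, select, among the witnesses of the elements of that scale, one with the largest $t_a$. From now on, let $\delta$ be the coordinatewise maximum of the selected staircases, and let $t_a$ denote its heights. Then $\Delta(\delta)\le D\theta$, and $\delta$ has reach at most $h$.

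Let $P=\{a>b\mid t_a\ge1\}$. For $a\in P$, let $n_a$ be the number of classes $K$ of scale $a$ with $|G\cap K|\ge t_a$. By (4), every element of $(J-I)\cap T$ has its scale in $P$ and lies in a class not counted by $n_a$. Each class contains $L$ elements of $O$, so
$$|(J-I)\cap T|\le L\sum_{a\in P}(k_a-n_a). \tag{7}$$

We now compare $\delta$ with two smaller staircases. First, subtract 1 from $\delta_a$ for every $a>b$. This lowers the load of $G$ by $\sum_{a\in P}n_a$, and the new slack is non-negative. Therefore
$$\sum_{a\in P}n_a\ \ge\ \sum_{a\in P}\lambda_a\big(\kappa(t_a)-\kappa(t_a-1)\big)-D\theta\ \ge\ \sum_{a\in P}\lambda_az^{t_a}-D\theta, \tag{8}$$
where we used $\kappa(t)-\kappa(t-1)=(\gamma/p)z^{t-1}\ge z^t$.

Second, replace $\delta_a$ by $\min\{\delta_a,0\}$ for every $a>b$. This lowers the load of $G$ by at most $|G\cap T|$, and again the new slack is non-negative. Therefore
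$$|G\cap T|\ \ge\ \sum_{a\in P}\lambda_a\kappa(t_a)-D\theta. \tag{9}$$

Recall that $k_a\le\lambda_a-2D\theta$, that $P\ne\emptyset$, and that $L(1-z^t)=p\kappa(t)$. Combining (7), (8), and (9) gives
$$|(J-I)\cap T|\ \le\ p\sum_{a\in P}\lambda_a\kappa(t_a)-LD\theta\ \le\ p\,|G\cap T|+(p-L)D\theta .$$
As $L\ge p$, this proves (6).

*Q.E.D.*

### 4.3 The Objective

Within each class we use a function of the kind introduced by Nemhauser and Wolsey [14]. Let
$$\pi(i)=\begin{cases}q^i&\text{for }0\le i\le\theta,\\ q^\theta\big(1-(i-\theta)/L\big)&\text{for }\theta\le i\le L.\end{cases}$$
The function $\pi$ is non-negative and decreasing, and its decrements do not increase. Moreover, $\pi(i)\le q^i$ and $\pi(L)\le\theta/L$. Define
$$g_O(A)=\sum_{a=1}^D\ \sum_{K\text{ of scale }a}Lq^a\min\Big\{1-\pi(|A\cap K\cap O|)\,q^{|(A\cap K)-O|},\ 1-q^R\Big\}.$$
Let $g_\emptyset$ be given by the same formula with $\emptyset$ in place of $O$.

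The increments of $1-\pi(i)q^j$ in $i$ and in $j$ are $(\pi(i)-\pi(i+1))q^j$ and $\pi(i)q^j/L$. Both are non-negative and non-increasing in $i$ and $j$. Truncation at a constant preserves monotone submodularity, so $g_O$ is monotone submodular.

Let $w(x)=q^a$ for each element $x$ of scale $a$, and set
$$f_O=(1-c)w+c\,g_O,\qquad f_\emptyset=(1-c)w+c\,g_\emptyset .$$
Since $g_O(\{x\})=w(x)$, the objective $f_O$ has curvature at most $c$.

**Lemma 3.** Let $W=DL^3$. Then $f_O(O)\ge(1-O(1/\log L))W$, whereas every $I\in\mathcal V$ has
$$f_\emptyset(I)\le\Big(\frac{1-c}p+c\sigma+O(1/\log L)\Big)W.\qquad\square$$

**Proof:** Since $\lambda_aq^a=L^2$, we have
$$w(O)=L\sum_{a=1}^Dk_aq^a\ge\Big(1-\frac{2D\theta+1}{L^2}\Big)W.$$
Also, $g_O(O)\ge\min\{1-\theta/L,\,1-q^R\}\,w(O)$. These two bounds give the first claim.

Now let $I\in\mathcal V$. By part 1 of Lemma 1 and summation by parts,
$$w(I)\le M_0+\sum_{a=1}^Dq^a(M_a-M_{a-1})=M_0+W/p.$$

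The $j$th element taken from a class of scale $a$ adds at most
$$q^{a+j-1}=\frac1L\sum_{d\ge a+j}q^{d-1}$$
to $g_\emptyset$. It is counted in the load of the constant staircase $(d,\ldots,d)$ exactly when $d\ge a+j$. Hence, by (2),
$$g_\emptyset(I)\le\frac1L\sum_{d\ge2}q^{d-1}C_{(d,\ldots,d)}\le M_0+\frac1L\sum_{a=1}^D\lambda_aq^a\sum_{t\ge1}q^{t-1}\kappa(t)=M_0+\sigma_LW .$$
Finally, $M_0=L^4/p\le W/\ln L$.

*Q.E.D.*

**Proof of Theorem 3:** Choose $O$ by taking a uniformly random $L$-subset of each class, independently. Call a set $A$ *revealing* if $A$ itself, or its intersection with some class, has at most $R$ elements, more than $\theta$ of which lie in $O$.

Suppose that $A$ is not revealing. We claim that $(\mathcal C_O,f_O)$ and $(\mathcal V,f_\emptyset)$ answer both kinds of query about $A$ identically.

- If $|A|>R$, then $A$ belongs to neither system, by Lemma 1, (P2), and (3).
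- If $|A|\le R$, then $|A\cap O|\le\theta$. Condition (P1) then says that $A\in\mathcal V$, and this implies (P2) by Lemma 1.
- A class $K$ with $|A\cap K|>R$ contributes $Lq^a(1-q^R)$ to both $g_O(A)$ and $g_\emptyset(A)$, because $\pi(i)\le q^i$. Every other class has $|A\cap K\cap O|\le\theta$, and its two contributions agree by the definition of $\pi$.

Any $\theta+1$ given elements all lie in $O$ with probability at most $(L/m)^{\theta+1}$. A fixed set is therefore revealing with probability at most
$$(n+1)(RL/m)^{\theta+1}\le(n+1)2^{-\theta-1}.$$

Fix the random choices of the algorithm and answer its queries according to $(\mathcal V,f_\emptyset)$. Count its output as one more query. The resulting sequence of queries does not depend on $O$. Since $n^{1/25}=O(L^{2/5})$ and $\theta=\lfloor\sqrt L\rfloor$, the probability that the sequence contains a revealing set is $O(1/L)$.

If it contains none, the algorithm behaves in the same way on $(\mathcal C_O,f_O)$, which is a legitimate instance by Lemma 2. Its output then lies in $\mathcal V$ and has the same value under $f_O$ and $f_\emptyset$. Lemma 3 bounds the quotient of this value by OPT. Averaging over the algorithm's random choices, we find an $O$ for which the expected quotient is at most $(1-c)/p+c\sigma+O(1/\log L)$. Since $\log n=\Theta(\log L)$, the theorem follows.

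*Q.E.D.*

We have $\sigma=1/(p+1)$ exactly when $p^2\ge p+1$. Theorems 2 and 3 therefore combine into our main result.

**Corollary 1.** Let $p\ge(1+\sqrt5)/2$ and $0\le c\le1$. For monotone submodular objectives of curvature at most $c$, the best ratio attainable with polynomially many value and feasibility queries is exactly
$$\frac{1-c}p+\frac c{p+1},$$
both on $p$-systems and on $p$-structures. In particular, the ratio $1/(p+1)$ of Fisher, Nemhauser, and Wolsey is optimal on $p$-systems for every integer $p\ge2$. □

## 5 Structures with $p$ Close to One

On matroids the best ratio is $1-c/e$, up to an arbitrarily small loss [17]. We show that this value is approached as $p\to1$, although the independent sets of a $p$-structure need not obey any exchange axiom.

**Theorem 4.** Fix $0<\varepsilon\le1/2$ and let $p=1+\varepsilon$. For monotone submodular objectives of curvature at most $c$ on $p$-structures, there is a deterministic algorithm with ratio
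$$1-c/e-O\big((\varepsilon\log(1/\varepsilon))^{1/3}\big),$$
where the implied constant is absolute. It makes $O(n^2)$ queries, with a constant that depends on $\varepsilon$. □

Write $\rho=1/p$, so that $\rho\ge1-\varepsilon$. The following inequality takes the place of the exchange axiom.

**Lemma 4.** Let $u_1,\ldots,u_\ell\ge0$ be weight assignments on a $p$-structure. Let $u^{(1)}\ge\cdots\ge u^{(\ell)}$ be obtained by sorting their values at each element. Then $\sum_i\hat r(u_i)\ge\rho\sum_i\hat r(u^{(i)})$. □

**Proof:** Fix $t\ge0$, and let $A_i=\{x\mid u_i(x)>t\}$ and $B_i=\{x\mid u^{(i)}(x)>t\}$. The assignment $v=\sum_i\mathbf 1_{A_i}$ has $\hat r(v)=\sum_ir(B_i)$. By Theorem 1, some independent set $X$ has $v(X)\ge\rho\,\hat r(v)$. On the other hand, $v(X)=\sum_i|X\cap A_i|\le\sum_ir(A_i)$. Integrate over $t$.

*Q.E.D.*

We run a local search on the potential of Buchbinder and Feldman [2], which builds on that of Filmus and Ward [8]. The new ingredient is the improvement step.

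Let $f=w+g$ be the standard splitting, let $\ell\ge2$ be an integer, and let $\tau=(1+1/\ell)^\ell$. Regard $A\subseteq S\times\{1,\ldots,\ell\}$ as a set of colored elements, and let $A_j$ be its part of color $j$. Call $A$ *proper* if no element has two colors and the underlying set is independent. For a set $Z$ of colors, let $A[Z]$ be the set of elements that have a color in $Z$. Let $\mu_i(A)$ be the average of $g(A[Z])$ over all $Z$ of size $i$, and define
$$\Psi(A)=\tau\sum_{(x,j)\in A}w(x)+\sum_{i=1}^\ell\frac{(1+1/\ell)^{i-1}}i\,\mu_i(A).$$
The function $\Psi$ is monotone submodular. For proper $A$ and any $X\subseteq S$,
$$\Psi(A)\le e(1+\ln\ell)\,\mathrm{OPT},\qquad\Psi(X\times\{j\})=\tau w(X)+(\tau-1)g(X). \tag{10}$$

Let $O$ be an optimal independent set. For a proper $A$ with underlying set $I$, put
$$\Lambda=\frac1\ell\sum_j\Psi(O\times\{j\}\mid A),\qquad B=\sum_j\Psi(A_j\mid A-A_j).$$
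Counting the sets $Z$ that contain each color, and using the monotonicity of $g$, we get
$$\Lambda\ge\tau(1-\tfrac1\ell)w(O)+\frac1\ell\sum_i(1+\tfrac1\ell)^{i-1}\big(g(O)-\mu_i\big),$$
$$B=\tau w(I)+\sum_i(1+\tfrac1\ell)^{i-1}(\mu_i-\mu_{i-1}).$$
Here $\mu_0=0$ and $\mu_\ell=g(I)$. As in [2], the difference telescopes:
$$\Lambda-B\ \ge\ \tau(1-\tfrac1\ell)w(O)+(\tau-1)g(O)-\tau f(I). \tag{11}$$

**Lemma 5.** Given a proper $A$, we can use $\ell^2+1$ greedy runs to find proper sets $A^{ij}$, $1\le i,j\le\ell$, such that
$$\sum_{i,j}\big(\Psi(A^{ij})-\Psi(A)\big)\ \ge\ \rho^4(1-\tfrac1\ell)\Lambda-B-6\varepsilon\ell^2\,\Psi(A).\qquad\square$$

**Proof:** *Elements to add.* Start with empty sets $Y_1,\ldots,Y_\ell$ and build a basic word greedily, taking the current weight of $x$ to be $\max_i\Psi((x,i)\mid A\cup Y_i)$. When $x$ is chosen, record its weight as $m(x)$ and add $(x,i)$ to $Y_i$ for a maximizing color $i$. Let $J$ be the set of letters chosen, and let $m=0$ outside $J$. The weights never increase, so Theorem 1 gives
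$$m(J)\ge\frac\rho\ell\sum_i\Psi(O\times\{i\}\mid A\cup Y_i)\ge\rho\Big(\Lambda-\frac{m(J)}\ell\Big).$$
The second step uses $m(J)=\sum_i\Psi(Y_i\mid A)$. Hence
$$m(J)\ge\rho(1-1/\ell)\Lambda. \tag{12}$$
Let $m_i$ agree with $m$ on the elements placed in $Y_i$ and vanish elsewhere.

*Costs of removal.* Order $A$ arbitrarily, and let $P_y$ be the set of members that precede $y$. Define
$$d_0(y)=\Psi(y\mid P_y),\qquad d_j(y)=\Psi(y\mid P_y-A_j)\ \text{ for }y\notin A_j.$$
Let $\overline v(y)$ be the maximum of $d_j(y)$ over the colors $j$ with $y\notin A_j$. For $y\in A_j$, let $\underline v(y)=\Psi(y\mid P_y\cup(A-A_j))$. We regard these as weights on $I$, extended by zero.

By submodularity, $\underline v\le d_0\le d_j\le\overline v$ wherever $d_j$ is defined. Also, $\underline v(I)=B$. Since $d_j(A-A_j)=\Psi(A-A_j)\le d_0(A)$, the total excess of $d_j$ over $d_0$ is at most $d_0(A_j)$. Summing over $j$ gives $\overline v(I)\le2\Psi(A)$.

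Let $v_j$ equal $\underline v$ on color $j$ and $\overline v$ elsewhere. If the members of $A_j$ are moved to the end of the order, the successive marginal values are at most $v_j$. Submodularity therefore gives, for all $A'\subseteq A$ and $Y'\subseteq Y_i$,
$$\Psi(A'\cup Y')\ge\Psi(A)-v_j(A-A')+m_i(Y'). \tag{13}$$

*The candidates.* Run the greedy algorithm under the weights $v_j\vee m_i$, the pointwise maximum, and discard the letters of weight zero. Give each remaining letter $x$ its color in $A$ if $v_j(x)\ge m_i(x)$, and color $i$ otherwise. This defines a proper set $A^{ij}$. By (13) and Theorem 1,
$$\Psi(A^{ij})-\Psi(A)\ge\rho\,\hat r(v_j\vee m_i)-v_j(I). \tag{14}$$

At each element, at most one $m_i$ is non-zero and at most one $v_j$ differs from $\overline v$. Lemma 4 thus gives
$$\sum_i\hat r(v_j\vee m_i)\ge\rho\big(\hat r(v_j\vee m)+(\ell-1)v_j(I)\big),$$
$$\sum_j\hat r(v_j\vee m)\ge\rho\big((\ell-1)\overline v(I)+m(J)\big).$$
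Let $V=\sum_jv_j(I)=(\ell-1)\overline v(I)+B$, and note that $V\le2\ell\,\Psi(A)$. The sum of (14) over all $i$ and $j$ is then at least
$$\rho^3\big(m(J)-B+\ell V\big)-\ell V\ \ge\ \rho^3m(J)-B-3\varepsilon\ell V.$$
The lemma follows from (12).

*Q.E.D.*

**Proof of Theorem 4:** Start with the output of Theorem 2, given a single color. By (10), its potential is at least $\mathrm{OPT}/3$. As long as some $A^{ij}$ has potential greater than $(1+\ell^{-4})\Psi(A)$, replace $A$ by it. By (10), the number of replacements is bounded by a function of $\ell$. Each round uses $O(\ell^22^\ell n^2)$ queries.

At termination, Lemma 5 gives
$$\rho^4(1-1/\ell)\Lambda-B\le(6\varepsilon\ell^2+\ell^{-2})\Psi(A).$$
By (10), $\Lambda\le e\cdot\mathrm{OPT}$ and $\Psi(A)=O(\log\ell)\,\mathrm{OPT}$. Together with (11) and $1/\tau=1/e+O(1/\ell)$, this yields
$$f(I)\ge w(O)+(1-1/e)g(O)-O(1/\ell+\varepsilon\ell^2\log\ell)\,\mathrm{OPT}.$$
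By (1), the first two terms sum to at least $(1-c/e)\mathrm{OPT}$. Take $\ell=1+\lceil(\varepsilon\log(1/\varepsilon))^{-1/3}\rceil$ and return the greedy word from which $I$ was obtained.

*Q.E.D.*

## 6 Conclusion

For $p\ge(1+\sqrt5)/2$, we have obtained the exact trade-off, in the query model, between the structure and a monotone submodular objective. The linear part of the objective costs a factor of $p$, the remainder costs a factor of $p+1$, and one greedy run attains both. For $c>0$ and $p$ sufficiently close to 1, the formula fails, and a bounded number of greedy runs does better.

Several questions remain. What is the best ratio for $1<p<(1+\sqrt5)/2$, and for which $p$ is $1/(p+1)$ optimal? The golden ratio enters our proof only through part 2 of Lemma 1, and we do not claim that it is the true threshold. Can the loss in Theorem 4 be made linear in $\varepsilon$? Finally, the bound of [6] holds for the narrower class of $p$-extendible systems, whereas ours is proved only for $p$-systems. On that class, the gap between $1/(p+1)$ and $1-e^{-1/p}$ is not resolved by our construction.
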